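# A Short Proof of the Multivariate Information Bottleneck Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *multivariate information bottleneck* of Friedman, Mosenzon, Slonim and Tishby builds several systems of clusters by trading off the information in two Bayesian networks. Its main theorem identifies the stationary points of this tradeoff with the solutions of a set of self-consistent equations. We prove the theorem from a single inequality: as a function of one partition, the objective lies below a relative entropy that touches it at the current point. The proof uses no Lagrange multipliers and differentiates no mutual information. The same inequality shows in two lines that asynchronous updates decrease the objective, for every value of the tradeoff parameter. A separate argument shows that the iterates themselves converge.

## 1 Introduction

A clustering of data should be compact, and it should keep what matters. The information bottleneck (IB) of Tishby, Pereira and Bialek [14] measures both requirements by mutual information. It compresses a variable $A$ into a variable $T$ so as to minimize $I(T;A)-\beta I(T;B)$, where $B$ is the variable of interest. Friedman et al. [8] extended this principle to many compressed variables, with one Bayesian network prescribing what is compressed and another what is predicted.

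Their central result, Theorem 7.1 of [8], characterizes the stationary points of the extended objective. Its proof attaches a multiplier to each normalization constraint and invokes a formula for the derivative of a general mutual information. It then collects the resulting terms and rearranges three families of them into divergences. A second argument, with an auxiliary functional and projections onto two networks, supports Theorem 8.1 of [8] on the convergence of the iterative algorithm. That argument shows that the objective decreases when $\beta<1$.

Here one observation replaces both arguments. Write the objective as an expectation of logarithms, vary one partition, and keep the marginal and the predictors inside the logarithms at their old values. This can only increase the objective. The result is, up to a constant, the relative entropy from the partition to the right-hand side of its self-consistent equation. Since this upper bound is tangent, we get the characterization. Since the update minimizes it, we get descent.

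Bounds of this kind go back to Arimoto [2] and Blahut [4], and they underlie the descent arguments in [14] and [8]. They have been used for distributed bottlenecks [7] and for training multivariate bottlenecks with neural networks [1]. That a touching upper bound shares the gradient of the objective is a standard principle of majorization methods [11]. The closest earlier argument is that of Hayashi and Yang [9]. For one compressed variable, they obtain the descent estimate below and deduce that local minimizers are fixed points. Our contribution is to choose the bound so that it gives both directions of the multivariate theorem, for arbitrary networks and every $\beta$.[^1]

[^1]: Our comparisons refer to [8]. We have not been able to compare with the proofs in its journal version [13]. We claim no priority for descent when $\beta\ge1$, a case that [8] announces for that version.

## 2 The Multivariate Bottleneck Principle

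All variables take finitely many values, logarithms are natural, and $D$ denotes KL divergence. We are given a distribution $P(\mathbf X)$, a number $\beta>0$, and two DAGs $G_{in}$ and $G_{out}$ over $\mathbf X$ and new variables $T_1,\dots,T_k$. In $G_{in}$, each $T_j$ is a leaf with parents $\mathbf U_j\subseteq\mathbf X$. Values $\mathbf u_j$ of probability zero are discarded.

The unknowns are the conditional distributions $q_j(t_j\mid\mathbf u_j)$, which we call *partitions*. They define

$$P(\mathbf x,\mathbf t)=P(\mathbf x)\prod_j q_j(t_j\mid\mathbf u_j).\tag{1}$$

Two consequences of (1) are used throughout. The joint distribution of the variables other than $T_j$ does not depend on $q_j$. Also, $T_j$ is independent of those variables given $\mathbf U_j$.

For a DAG $G$, let $\mathcal I^G=\sum_V I(V;\mathbf{Pa}^G_V)$, where $V$ runs over the vertices and $\mathbf{Pa}^G_V$ is the set of parents of $V$. The objective is

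$$\mathcal L=\mathcal I^{G_{in}}-\beta\,\mathcal I^{G_{out}}.$$

On partitions with fixed supports, each marginal probability is a polynomial that is either positive or identically zero, so $\mathcal L$ is smooth there. A point is *stationary* if the derivative of $\mathcal L$ vanishes in every direction that preserves normalization and supports. For positive partitions this is the usual notion, and the one used in the multiplier calculation of [8].

## 3 A Tangent Upper Bound

Fix $j$ and drop it from the notation, writing $T$, $\mathbf U$ and $q$. Every term of $\mathcal I^{G_{out}}$ that involves $T$ has the form $I(\mathbf Y;\mathbf S,T)$, where $(\mathbf Y,\mathbf S)$ is one of the following *target pairs*:

- $\mathbf Y$ is a child of $T$ in $G_{out}$, and $\mathbf S$ is the set of its other parents;
- $\mathbf Y$ is the set of parents of $T$ in $G_{out}$, and $\mathbf S$ is empty.

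The second case uses the symmetry of mutual information. Define the *distortion* and the *weight*

$$d(t,\mathbf u)=\sum_{(\mathbf Y,\mathbf S)}\ \sum_{\mathbf y,\mathbf s}P(\mathbf y,\mathbf s\mid\mathbf u)\log\frac{P(\mathbf y\mid\mathbf s,\mathbf u)}{P(\mathbf y\mid\mathbf s,t)},\qquad w(t,\mathbf u)=P(t)\,e^{-\beta d(t,\mathbf u)}.\tag{2}$$

This is the distortion of [8], whose three groups of terms correspond to observed children, compressed children, and parents. It is a sum of averaged divergences, so $d\ge0$.

If some term has $P(\mathbf y,\mathbf s\mid\mathbf u)>0=P(\mathbf y,\mathbf s,t)$, we set $d=\infty$ and $w=0$. This never happens on the support of $q$, because

$$P(\mathbf y,\mathbf s,t)\ge P(t,\mathbf u)\,P(\mathbf y,\mathbf s\mid\mathbf u).\tag{3}$$

Let $\mathcal L[q']$ be the objective when $q$ is replaced by $q'$ and the other partitions are kept. The weight $w$ is still computed from $q$.

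**Proposition 3.1:** *There is a constant $c$ such that every partition $q'$ that vanishes wherever $w$ does satisfies*

$$\mathcal L[q']\ \le\ \mathcal B[q']:=c+\sum_{t,\mathbf u}P(\mathbf u)\,q'(t\mid\mathbf u)\log\frac{q'(t\mid\mathbf u)}{w(t,\mathbf u)},$$

*with equality when $q'=q$.*

The proof, in Appendix A.1, needs only the nonnegativity of KL divergence.

## 4 Characterization of the Solution

The stationary points can be read off from the bound.

**Theorem 4.1:** *The partitions $q_1,\dots,q_k$ are a stationary point of $\mathcal L$ if and only if, for every $j$, there are normalizing constants $Z_j(\mathbf u_j)$ such that*

$$q_j(t_j\mid\mathbf u_j)=\frac{P(t_j)}{Z_j(\mathbf u_j)}\,e^{-\beta d(t_j,\mathbf u_j)}\tag{4}$$

*at every pair $(t_j,\mathbf u_j)$ of positive probability.*

Appendix A.2 gives the proof. For positive partitions, (4) is asserted at all pairs, and the statement is Theorem 7.1 of [8]. We allow zeros in $P(\mathbf X)$ and in the partitions. We also drop the assumption of [8] that the parents of $T_j$ in the two networks are disjoint.

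At a partition with zeros, one may prefer a one-sided notion of stationarity: no feasible direction decreases $\mathcal L$ to first order. By Proposition 5.1 below, this condition forces (4) at *all* pairs. Conversely, if (4) holds at all pairs and the distortions are finite, then the partitions are positive and Theorem 4.1 applies. So the equivalence also holds for the one-sided notion whenever the distortions are finite.

That proviso cannot be removed. In the original IB, let $A=B$ be a fair bit and let $\beta<1$. Then $T=A$ solves (4) at all pairs, yet adding noise decreases $\mathcal L=(1-\beta)I(T;A)+\text{const}$ with infinite slope.

**Example 4.2:** Let $T_A$ compress $A$, let $T_B$ compress $B$, and let $G_{out}$ have the single edge $T_A\to T_B$. Up to a constant,

$$\mathcal L=I(T_A;A)+I(T_B;B)-\beta I(T_A;T_B).$$

Each compressed variable is the only nontrivial target of the other, once as a child and once as a parent. Hence

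$$P(t_A\mid a)\propto P(t_A)\,e^{-\beta D(P(T_B\mid a)\|P(T_B\mid t_A))},$$

and likewise with $A$ and $B$ exchanged. These are the symmetric bottleneck equations of [8].

## 5 Iterative Optimization Algorithm

An *asynchronous update* selects one $j$ and replaces its partition $q$ by

$$\hat q(t\mid\mathbf u)=\frac{w(t,\mathbf u)}{Z(\mathbf u)},\qquad Z(\mathbf u)=\sum_t w(t,\mathbf u).$$

For partitions, write $D(q\|\hat q)=\sum_{\mathbf u}P(\mathbf u)\,D(q(\cdot\mid\mathbf u)\|\hat q(\cdot\mid\mathbf u))$.

**Proposition 5.1:** *For every $\beta>0$ and $0\le\epsilon\le1$,*

$$\mathcal L[q+\epsilon(\hat q-q)]\le\mathcal L[q]-\epsilon\,D(q\|\hat q).$$

*In particular, an update strictly decreases $\mathcal L$ unless the selected partition already satisfies (4) at all pairs.*

The proof is in Appendix A.3. The last assertion is what the proof of Theorem 8.1 in [8] establishes for $\beta<1$. The restriction arises there because the auxiliary functional weights two divergences in the ratio $(1-\beta):\beta$. Treating the parents of $T$ as one more target leaves only the weights $1$ and $\beta$.

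Since $\mathcal L$ is bounded, its values converge and the steps tend to zero. This alone does not make the partitions converge. The next theorem supplies that conclusion, and so proves Theorem 8.1 of [8] in its literal sense. The order of updates is unspecified in [8]. We require that no variable waits arbitrarily long, which covers cyclic order.

**Theorem 5.2:** *Suppose that, for some $N$, every $T_j$ is updated at least once in any $N$ consecutive steps. For every $\beta>0$ and every starting point, the partitions converge to a stationary point of $\mathcal L$. If the starting partitions are positive, the limit satisfies (4) at all pairs.*

The proof is in Appendix A.4. It is the only one that cites outside theorems, and the earlier results do not depend on it. It follows the usual scheme for deducing convergence from a gradient inequality [3, 10].

Related arguments in square-root coordinates are due to Chen and So [6] and Chen, Fan and So [5] for Bregman methods, and to Salek and Hayashi [12] for wiretap channels with positive transition probabilities. In our setting the gradient can be unbounded and the variables are updated separately. We handle this with fourth roots and a bound on mixed derivatives.

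## 6 Discussion

The self-consistent equations and the descent property express one fact: the update is the minimizer of a convex upper bound that touches the objective. The two networks serve only to supply the factorization (1) and the list of target pairs. The same proofs therefore apply when each relevance term has its own positive coefficient.

The bound changes one partition at a time, so it does not settle the convergence of synchronous updates. Nor does it imply that a limit is a local minimum.

## References

[1] E. Abdelaleem, I. Nemenman, and K. M. Martini. Deep variational multivariate information bottleneck: a framework for variational losses. arXiv:2310.03311, 2023.

[2] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory*, 18:14–20, 1972.

[3] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

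[4] R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 18:460–473, 1972.

[5] H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[6] H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

[7] I. Estella Aguerri and A. Zaidi. Distributed variational representation learning. arXiv:1807.04193, 2018.

[8] N. Friedman, O. Mosenzon, N. Slonim, and N. Tishby. Multivariate information bottleneck. In *Proc. 17th Conf. on Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2270.

[9] M. Hayashi and Y. Yang. Efficient algorithms for quantum information bottleneck. arXiv:2208.10342, 2022.

[10] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.

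[11] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.*, 23:1126–1153, 2013.

[12] F. Salek and M. Hayashi. Relative-entropy geometry and convergence in nonconvex wiretap optimization. arXiv:2610.18785, 2026.

[13] N. Slonim, N. Friedman, and N. Tishby. Multivariate information bottleneck. *Neural Computation*, 18:1739–1789, 2006.

[14] N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference*, 1999.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

## A Proofs

Sections A.1 and A.2 form the complete proof of the main theorem.

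### A.1 Proposition 3.1

**Proof:** Let $P'$ be the distribution (1) with $q'$ in place of $q$, and let $E'$ be its expectation. Only $I(T;\mathbf U)$ and the terms $I(\mathbf Y;\mathbf S,T)$ depend on $q'$. Subtracting each of the latter from $I(\mathbf Y;\mathbf S,\mathbf U)$, which does not depend on $q'$, gives

$$\mathcal L[q']=c+E'\Big[\log\frac{q'(T\mid\mathbf U)}{P'(T)}+\beta\sum_{(\mathbf Y,\mathbf S)}\log\frac{P(\mathbf Y\mid\mathbf S,\mathbf U)}{P'(\mathbf Y\mid\mathbf S,T)}\Big]$$

for a constant $c$. Now erase the primes in the denominators. This adds

$$D(P'(T)\|P(T))+\beta\sum_{(\mathbf Y,\mathbf S)}E'\big[D(P'(\mathbf Y\mid\mathbf S,T)\|P(\mathbf Y\mid\mathbf S,T))\big],$$

which is nonnegative and vanishes when $q'=q$. It is finite by the assumption on the support of $q'$.

Under $P'$, the distribution of $(\mathbf Y,\mathbf S)$ given $(t,\mathbf u)$ is $P(\mathbf y,\mathbf s\mid\mathbf u)$. By (2), the new expression is therefore

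$$c+E'\Big[\log\frac{q'(T\mid\mathbf U)}{P(T)}+\beta\,d(T,\mathbf U)\Big]=\mathcal B[q'].\qquad∎$$

### A.2 Theorem 4.1

**Proof:** By smoothness, stationarity can be checked one partition at a time. Let $v(t,\mathbf u)$ vanish off the support of $q$ and satisfy $\sum_t v(t,\mathbf u)=0$ for each $\mathbf u$. Along $q+\epsilon v$, the difference $\mathcal B-\mathcal L$ has a minimum at $\epsilon=0$. So at $\epsilon=0$,

$$\frac{d}{d\epsilon}\mathcal L[q+\epsilon v]=\frac{d}{d\epsilon}\mathcal B[q+\epsilon v]=\sum_{t,\mathbf u}P(\mathbf u)\,v(t,\mathbf u)\log\frac{q(t\mid\mathbf u)}{w(t,\mathbf u)}.\tag{5}$$

This vanishes for all such $v$ exactly when, for each $\mathbf u$, the ratio $q(t\mid\mathbf u)/w(t,\mathbf u)$ is constant on the support of $q(\cdot\mid\mathbf u)$. That is (4). ∎

### A.3 Proposition 5.1

**Proof:** Since $w=Z\hat q$, we have $\mathcal B[q']=D(q'\|\hat q)+\text{const}$. Thus $\mathcal B$ is convex, and

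$$\mathcal L[q+\epsilon(\hat q-q)]\le(1-\epsilon)\mathcal B[q]+\epsilon\mathcal B[\hat q]=\mathcal L[q]-\epsilon D(q\|\hat q).\qquad∎$$

### A.4 Theorem 5.2

We use the following general result.

**Gradient inequality** ([10, Theorem 1]): *Let $f$ be a positive $C^1$ function on a bounded open subset of a Euclidean space, definable in an o-minimal structure. Then there are $\rho>0$ and a positive, increasing, definable $C^1$ function $\varphi$ on $(0,\rho)$ such that $\varphi'(f)\,\|\nabla f\|\ge1$ wherever $f<\rho$.*

Functions and domains described by finitely many arithmetic operations, logarithms and inequalities qualify, because the real exponential field is o-minimal [16]. After decreasing $\rho$, we may take $\varphi$ concave. Indeed, the definable function $\varphi'$ is monotone near $0$ [15, Chapter 3]. If it is nondecreasing there, then it is bounded near $0$, and a linear function can replace $\varphi$.

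**Proof:** By (3), an update never shrinks a support. After discarding finitely many steps, we may therefore assume that the supports are constant. Let $\mathcal A$ be the set of triples $a=(j,t,\mathbf u)$ in these supports, and put $q_a=q_j(t\mid\mathbf u)$. Write $b\sim a$ when $b$ has the same $j$ and $\mathbf u$ as $a$.

Let $\mathcal L_m$ be the objective at the $m$th iterate $q^{(m)}$, let $\mathcal L_\infty$ be its limit, and put $\delta_m=\mathcal L_m-\mathcal L_{m+1}$. The $\delta_m$ are nonnegative and bounded. The letter $C$ denotes constants that depend neither on $m$ nor on the point considered.

The inequality $\log x\ge2(1-x^{-1/2})$ gives $D(p\|r)\ge\sum(\sqrt p-\sqrt r)^2$ for any distributions $p,r$. Hence Proposition 5.1 yields

$$\sum_a\Big|\sqrt{q_a^{(m+1)}}-\sqrt{q_a^{(m)}}\Big|\le C\sqrt{\delta_m}.\tag{6}$$

We show that $\sum_m\sqrt{\delta_m}$ is finite, and then identify the limit.

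*Step 1: derivative bounds.* The objective is a linear combination of terms $p\log p$, where $p$ is a marginal probability. Each nonzero $p$ is a polynomial in the $q_a$ with nonnegative coefficients and degree at most one in each variable. This formula extends $\mathcal L$ to the cube $(0,1]^{\mathcal A}$. On the cube,

$$0\le\partial_ap\le\min(C,\,p/q_a)\le C\sqrt{p/q_a},$$

and in the same way $0\le\partial_a\partial_bp\le C\sqrt{p/(q_aq_b)}$. Now

$$\partial_a(p\log p)=(1+\log p)\,\partial_ap,\qquad \partial_a\partial_b(p\log p)=(1+\log p)\,\partial_a\partial_bp+\frac{\partial_ap\,\partial_bp}{p},$$

and $\sqrt p\,(1+\log p)$ is bounded. So the quantities $g_a=\partial_a\mathcal L-\sum_{b\sim a}q_b\,\partial_b\mathcal L$ satisfy

$$|g_a|\le\frac{C}{\sqrt{q_a}},\qquad|\partial_eg_a|\le\frac{C}{\sqrt{q_aq_e}},\tag{7}$$

where $e$ is any index belonging to a different partition from $a$.

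*Step 2: the decrease controls the gradient.* Suppose first that step $m$ updates the partition containing $a=(j,t,\mathbf u)$. At $q^{(m)}$, put

$$\lambda_b=\log(q_b/\hat q_b),\qquad\bar\lambda=\sum_{b\sim a}q_b\lambda_b.$$

Proposition 5.1 gives $0\le\bar\lambda\le C\delta_m$, and (5) gives $g_a=P(\mathbf u)(\lambda_a-\bar\lambda)$. By (7), $|\lambda_a|\le C/\sqrt{q_a}$.

The function $h(x)=e^{-x}-1+x$ is positive for $x\ne0$, is asymptotic to $x^2/2$ at $0$, and grows at least linearly in both directions. Thus $x^2\le C(1+|x|)h(x)$. Also $\sum_{b\sim a}q_bh(\lambda_b)=\bar\lambda$. It follows that

$$q_a^{3/2}\lambda_a^2\le C\sqrt{q_a}\,(1+|\lambda_a|)\cdot q_ah(\lambda_a)\le C\delta_m,$$

and so $q_a^{3/4}|g_a|\le C\sqrt{\delta_m}$.

For an arbitrary $m$, let $m'\in[m,m+N)$ be the next step that updates the partition containing $a$. That partition is the same in $q^{(m)}$ and $q^{(m')}$. Integrate the second bound in (7) one coordinate at a time. This shows that the values of $\sqrt{q_a}\,g_a$ at these two points differ by at most

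$$C\sum_e\Big|\sqrt{q_e^{(m')}}-\sqrt{q_e^{(m)}}\Big|.$$

Using (6), the estimate at step $m'$, and $q_a^{3/4}\le\sqrt{q_a}$, we conclude that

$$q_a^{3/4}|g_a|\le C\sqrt{\mathcal L_m-\mathcal L_{m+N}}\quad\text{at }q^{(m)},\text{ for all }a\text{ and }m.\tag{8}$$

*Step 3: convergence.* For $\sigma\in(0,2)^{\mathcal A}$, set

$$q_a(\sigma)=\frac{\sigma_a^4}{\sum_{b\sim a}\sigma_b^4},\qquad f(\sigma)=\mathcal L(q(\sigma))-\mathcal L_\infty.$$

At the point $\sigma_a=(q_a^{(m)})^{1/4}$ we have $\partial f/\partial\sigma_a=4q_a^{3/4}g_a$, which (8) bounds.

Put $r_i=\mathcal L_{iN}-\mathcal L_\infty$. If some $r_i$ is zero, then the iterates are eventually constant by (6). Otherwise, apply the gradient inequality on $\{f>0\}$. For large $i$, concavity and (8) give

$$\varphi(r_i)-\varphi(r_{i+1})\ge\varphi'(r_i)(r_i-r_{i+1})\ge C^{-1}\sqrt{r_i-r_{i+1}}.$$

The left side telescopes, so $\sum_m\sqrt{\delta_m}\le N\sum_i\sqrt{r_i-r_{i+1}}<\infty$. By (6), the iterates converge to a point $q^*$.

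*Step 4: the limit.* Let $w^*$ denote the weights computed at $q^*$. Take $a=(j,t,\mathbf u)\in\mathcal A$ with $w_a^*>0$, and follow a term of $d(t,\mathbf u)$ along the iteration. Write $\alpha=P(\mathbf y,\mathbf s\mid\mathbf u)$ for its coefficient.

If $\alpha$ has a positive limit, then so does $P(\mathbf y,\mathbf s,t)$, because $w_a^*>0$. The term then converges to its value at $q^*$. If instead $\alpha\to0$, note that by (3) both conditional probabilities in the term lie in $[\alpha P(\mathbf u)q_a,\,1]$. Its absolute value is then at most $\alpha\,|\log(\alpha P(\mathbf u)q_a)|$. Since $P(t)$ also has a positive limit,

$$\log w_a^{(m)}=\log w_a^*+o(1)\big(1+|\log q_a^{(m)}|\big).\tag{9}$$

Suppose that $q_a^{(m)}\to0$. Then (9) gives $w_a^{(m)}\ge q_a^{(m)}$ for large $m$. As $d\ge0$, we have $Z\le1$, so the positive sequence $q_a^{(m)}$ is eventually nondecreasing. This is a contradiction. Hence $q_a^*>0$, and (9) gives $w_a^{(m)}\to w_a^*$.

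By (3), this argument applies to every $a$ in the support of $q^*$. At each update of $T_j$, the ratio $w_a^{(m)}/q_a^{(m+1)}$ does not depend on $t$. Passing to the limit gives (4) on the support of $q^*$, so $q^*$ is stationary by Theorem 4.1.

Finally, if the starting partitions are positive, then $\mathcal A$ contains every triple. We have then shown that $q^*$ and $w^*$ have the same support, so (4) holds at all pairs. ∎
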